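\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\CFont}[1]{\textup{\textsc{#1}}\xspace}
\newcommand{\PPAD}{\CFont{PPAD}}
\newcommand{\MM}{\CFont{LR-LocalMinMax-JC}}
\newcommand{\GDAFP}{\CFont{GDAFixedPoint-JC}}
\newcommand{\GDAinf}{\CFont{GDAFixedPoint-JC${}_\infty$}}
\newcommand{\THR}{\CFont{ThresholdGame}}
\newcommand{\FGDA}{F_{\mathrm{GDA}}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\minipara}[1]{\par\smallskip$\triangleright$ \textbf{\emph{#1.}}~}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}{Problem}

\title{A Short Hardness Proof for Min-Max Optimization\\ with Coupled Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

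\begin{document}
\maketitle

\begin{abstract}
This paper concerns min-max problems in which the two players share a convex feasible set. Bernasconi, Castiglioni, Celli, and Farina, strengthening a theorem of Daskalakis, Skoulakis, and Zampetakis, proved that finding a local equilibrium is \PPAD-hard at constant accuracy, even for objectives that are quadratic in $x$ and linear in $y$. We give a simpler proof of their theorem, at full strength and with explicit constants. Earlier reductions confine the players to a thin band around the diagonal $x=y$. We require only $y\le x$, and we build the objective from a nonnegative matrix. A single inequality then shows that the players approach the diagonal of their own accord, and two sign checks recover an equilibrium of a threshold game.
\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

We consider constrained min-max problems, a common model for zero-sum games, robust optimization, and adversarial learning. They take the form
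\[
\min_{x\in[0,1]^d}\ \max_{y\in[0,1]^d}\ f(x,y)\qquad\text{s.t.}\quad (x,y)\in K,
\]
where $f$ is smooth and $K$ is a polytope. The constraints are \emph{coupled} when $K$ is not a product set, so that the moves available to one player depend on the position of the other. Without convexity of $f$, the usual goal is a \emph{local equilibrium}: a point of $K$ at which neither player gains more than $\epsilon$ from a feasible unilateral move of length at most $\delta$.

If $f$ is concave in $y$ and $K$ is a product, approximate local equilibria can be computed in time polynomial in the dimension and the inverse accuracy \cite{OLR21}. Daskalakis, Skoulakis, and Zampetakis \cite{DSZ21} showed that coupling makes the problem \PPAD-hard. Bernasconi, Castiglioni, Celli, and Farina \cite{BCCF24} replaced that construction with an explicit polynomial of degree two, and obtained hardness for constant $\epsilon$ and $\delta$. Both proofs impose the constraint $\|x-y\|_\infty\le\Delta$ for a small $\Delta$, which forces each player to imitate the other.

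We show that imitation does not have to be imposed. It follows from the order constraint $y\le x$, and under this constraint the rest of the analysis takes a few lines.

\subsection{Contributions and Implications}

Our contribution is a new proof of the main theorem of \cite{BCCF24}.

\begin{theorem}[Informal version of Theorem~\ref{th:main}]
Under jointly convex constraints, it is \PPAD-hard to compute a local min-max equilibrium, or a fixed point of gradient descent-ascent, to constant accuracy. This holds for objectives that are quadratic in $x$, linear in $y$, $O(1)$-smooth, and $O(\sqrt d)$-Lipschitz, with all partial derivatives bounded by a constant.
\end{theorem}

The hard instances fit on one line. If $A$ is the adjacency matrix of a directed graph with in-degrees and out-degrees at most two, they are
\[
f(x,y)=\sum_{i=1}^d (x_i-y_i)\bigl(x_i+16(Ax)_i-8\bigr),\qquad 0\le y_i\le x_i\le 1 .
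\]
The only hardness result we import is the constant inapproximability of threshold games \cite{PP21,DFHM24}. It takes the place of the constant inapproximability of polymatrix games \cite{Rub15} imported in \cite{BCCF24}. Neither result involves min-max optimization or coupled constraints.

The proof also gives the constant inapproximability of gradient descent-ascent in $\ell_\infty$-norm established in \cite{BCCF24}. In addition, it shows that hardness holds on a fixed product of triangles, and for instances that always have an exact \emph{global} equilibrium (Proposition~\ref{prop:exist}).

\subsection{Overview of Techniques}\label{sec:overview}

We describe the idea for exact stationary points. As in \cite{BCCF24}, we embed an affine field $F(x)=Dx+c$ through the objective $f(x,y)=(x-y)^\top F(x)$. The maximizer then moves along $-F(x)$, while the minimizer moves along $-F(x)-D^\top(x-y)$.

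\paragraph{Imitation from an order constraint}
The term $D^\top(x-y)$ is usually treated as an error, and the purpose of the band is to keep it small. We give it a sign instead. Suppose that $y\le x$ and that $D\ge I$ entrywise. Then
\[
\partial_{x_i}f+\partial_{y_i}f=\bigl(D^\top(x-y)\bigr)_i\ \ge\ x_i-y_i .
\]
If $x_i>y_i$, the minimizer is free to lower $x_i$ and the maximizer is free to raise $y_i$. The two derivatives on the left are the rates at which these moves pay off. Their sum is positive, so one of the moves is profitable. Hence $x=y$ at every stationary point, and the error term vanishes.

\paragraph{One direction for each player}
On the diagonal, both players move along $-F(x)$. The order constraint never stops the minimizer from going up, so $F_i(x)<0$ forces $x_i=1$. It never stops the maximizer from going down, so $F_i(x)>0$ forces $x_i=y_i=0$.

\paragraph{Threshold games}
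It remains to find a hard problem of this form with $D\ge I$. In a threshold game, a vertex plays $0$ when the sum of its in-neighbors is large, and $1$ when that sum is small. The matrix describing this rule is an adjacency matrix, so it is nonnegative. Since the game is hard to approximate, we can scale the matrix by a constant and add the identity without changing the signs that matter.

\paragraph{Relationship with the reduction of Bernasconi et al.}
The form of the objective, and the idea that the two players together test all directions of $F$, are taken from \cite{BCCF24}. That proof has three stages. It first reduces polymatrix games to a linear variational inequality with single-coordinate deviations. It then simulates each such deviation inside the band: it distinguishes three positions of the target relative to $x_i$ and $y_i$, selects the player who moves, checks that the move stays in the band and in the cube, and rescales the resulting inequality. Finally, a separate lemma with its own case analysis carries the result over to gradient descent-ascent.

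The order constraint replaces the second stage with the inequality displayed above. There is no width to choose, and the player responsible for each direction is fixed in advance. The first stage is unnecessary because the rules of a threshold game are sign conditions, which we read directly from the gradient. The third becomes one application of Taylor's inequality, because we treat the weakest solution concept first.

\subsection{Further Related Work}

\paragraph{Complexity of min-max optimization}
Anagnostides, Panageas, Sandholm, and Yan \cite{APSY25} gave another short hardness proof for coupled constraints, starting from symmetric bimatrix games. It too uses the constraints to keep $x$ close to $y$. It covers objectives that are quadratic in both players, over simplices and at inverse-polynomial accuracy, and so does not give Theorem~\ref{th:main}. Hardness under product constraints was proved by Bernasconi and Castiglioni \cite{BC26}, and was later extended to quadratic objectives \cite{BCCH26,APSY26}. Those reductions are considerably longer, and their objectives are not concave in $y$.

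\paragraph{Imitation}
The reductions in \cite{BC26,BCCH26} also bound $|x_i-y_i|$ by means of stationarity conditions. They do so by adding multiples of $\|x-y\|^2$ to the objective, which is not possible when it must be linear in $y$. Nonnegative matrices with positive diagonal are a classical class in the theory of linear complementarity \cite{CPS92}. The identity plus an adjacency matrix appears in the study of divisible public goods in \cite{PP21}, the paper that introduced threshold games. We are not aware of an earlier use of an order constraint to obtain imitation.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm, $\Pi_S$ for the Euclidean projection onto a closed convex set $S$, and $\mathbf 1$ for the all-ones vector. Inequalities between vectors or matrices are entrywise.

\paragraph{Payoff function}
The objective $f:[0,1]^{2d}\to\Reals$ and its gradient are given by arithmetic circuits. The input includes numbers $G$ and $L$ such that $f$ is $G$-Lipschitz and $L$-smooth, the latter meaning that $\nabla f$ is $L$-Lipschitz. We set $G_\infty=\sup_{w\in[0,1]^{2d}}\|\nabla f(w)\|_\infty$. Smoothness gives Taylor's inequality
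\begin{equation}\label{eq:taylor}
\bigl|f(w')-f(w)-\nabla f(w)^\top(w'-w)\bigr|\le \tfrac L2\|w'-w\|^2\qquad\text{for all }w,w'\in[0,1]^{2d}.
\end{equation}

\paragraph{Constraints}
\emph{Jointly convex constraints} are given by a list of linear inequalities that define a nonempty polytope $K\subseteq[0,1]^{2d}$. The moves available to the players are the slices $K_1(y)=\{x':(x',y)\in K\}$ and $K_2(x)=\{y':(x,y')\in K\}$.

\subsection{Gradient Descent-Ascent Dynamics and Min-Max Optimization}

We use the problems, and their names, from \cite{BCCF24}.

\begin{problem}[\MM]
Given $f,K,G,L$, and $\epsilon,\delta>0$ in the \emph{local regime} $\delta<\sqrt{2\epsilon/L}$, find $(x,y)\in K$ such that
\begin{align*}
f(x,y)&\le f(x',y)+\epsilon &&\text{for all }x'\in K_1(y)\text{ with }\|x'-x\|\le\delta,\\
f(x,y)&\ge f(x,y')-\epsilon &&\text{for all }y'\in K_2(x)\text{ with }\|y'-y\|\le\delta.
\end{align*}
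\end{problem}

The gradient descent-ascent map is
\[
\FGDA(x,y)=\Bigl(\Pi_{K_1(y)}\bigl(x-\nabla_xf(x,y)\bigr),\ \Pi_{K_2(x)}\bigl(y+\nabla_yf(x,y)\bigr)\Bigr).
\]

\begin{problem}[\GDAFP]
Given $f,K,G,L$, and $\alpha>0$, find $(x,y)\in K$ such that $\|(x,y)-\FGDA(x,y)\|\le\alpha$.
\end{problem}

The problem \GDAinf is the variant in which the slices of $K$ are boxes and this distance is measured in $\ell_\infty$-norm. (In \cite{BCCF24} it also has a step size as input, which we fix to $1$.) All three problems allow the answer $\bot$ when no solution exists. This never happens on our instances, as Proposition~\ref{prop:exist} verifies.

\subsection{Threshold Games}

A threshold game \cite{PP21} is played on a directed graph with vertex set $[d]=\{1,\dots,d\}$. We describe it by the matrix $A\in\{0,1\}^{d\times d}$ with $A_{ij}=1$ exactly when there is an arc from $j$ to $i$.

\begin{problem}[$\kappa$-\THR]
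Given $A$, find $z\in[0,1]^d$ such that, for every $i\in[d]$,
\[
(Az)_i>\tfrac12+\kappa\ \Longrightarrow\ z_i\le\kappa,
\qquad\qquad
(Az)_i<\tfrac12-\kappa\ \Longrightarrow\ z_i\ge1-\kappa .
\]
\end{problem}

\begin{proposition}[{\cite[Theorem 4.23]{DFHM24}}]\label{prop:thr}
For every constant $0<\kappa<1/6$, the problem $\kappa$-\THR is \PPAD-complete, even when every vertex has in-degree and out-degree at most two.
\end{proposition}

\section{Hardness of Local Min-Max Optimization}\label{sec:hard}

The following is \cite[Theorem 3.1]{BCCF24}, together with its $\ell_\infty$ variant and with explicit constants.

\begin{theorem}\label{th:main}
The following problems are \PPAD-hard:
\begin{enumerate}
\item[(i)] \GDAFP and \GDAinf with $\alpha=1/100$;
\item[(ii)] \MM with any fixed rational $\delta>0$ and $\epsilon=\lceil10^4\delta\rceil\,\delta/200$.
\end{enumerate}
This holds even when $K=\{(x,y)\in[0,1]^{2d}:y\le x\}$ and $f$ is a polynomial of degree two that is linear in $y$, with $L=99$, $G_\infty\le58$, and $G=\lceil58\sqrt{2d}\,\rceil$.
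\end{theorem}

\paragraph{Regime of the hardness result}
Since $\epsilon$ and $\delta$ are constants and $G=\Theta(\sqrt d)$, hardness holds at $\delta=\Theta(\sqrt d\,\epsilon/G)$, as in \cite{BCCF24}. The proof there treats all sufficiently small constants $\delta$. We likewise take $\delta\le10^{-4}$ in this section. Larger values follow by taking disjoint copies of the instance (Appendix~\ref{app:large}).

\subsection{Construction of the Hard Instance}\label{sec:construction}

Let $A$ be an instance of $\frac18$-\THR with at most two ones in each row and each column. Define
\[
D=I+16A,\qquad F(x)=Dx-8\cdot\mathbf 1,\qquad f(x,y)=(x-y)^\top F(x),
\]
and let $K=\{(x,y)\in[0,1]^{2d}:y\le x\}$. The instance can be written down in polynomial time. The function $f$ has degree two and is linear in $y$, and
\begin{equation}\label{eq:grad}
\nabla_xf=F(x)+D^\top(x-y),\qquad \nabla_yf=-F(x),\qquad
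\nabla^2f=\begin{pmatrix}D+D^\top&-D^\top\\-D&0\end{pmatrix}.
\end{equation}
We have $D\ge I$, and each row and column of $D$ sums to at most $33$. Thus $-8\le F_i(x)\le25$ on the cube, so $G_\infty\le25+33=58$ and $f$ is $58\sqrt{2d}$-Lipschitz. The Hessian is symmetric with absolute row sums at most $99$, so its spectral norm is at most $L=99$.

\subsection{From Fixed Points to Threshold Games}

Let $\alpha=1/100$. The slices of $K$ are boxes, with $x_i$ ranging over $[y_i,1]$ and $y_i$ over $[0,x_i]$. Hence $\FGDA$ moves each coordinate in the direction that its owner prefers. The length of the move is the smaller of two numbers: the absolute value of the partial derivative, and the room left in that direction. So a point $(x,y)\in K$ satisfies $\|(x,y)-\FGDA(x,y)\|_\infty\le\alpha$ if and only if, for all $i\in[d]$,
\begin{align}
\partial_{x_i}f<-\alpha\quad&\Longrightarrow\quad 1-x_i\le\alpha,\label{eq:up}\\
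\partial_{y_i}f<-\alpha\quad&\Longrightarrow\quad y_i\le\alpha,\label{eq:down}\\
\partial_{x_i}f>\alpha\ \text{ or }\ \partial_{y_i}f>\alpha\quad&\Longrightarrow\quad x_i-y_i\le\alpha.\label{eq:in}
\end{align}

\begin{lemma}\label{lem:main}
If $(x,y)\in K$ satisfies \eqref{eq:up}--\eqref{eq:in} for all $i\in[d]$, then $x$ solves the instance $A$ of $\frac18$-\THR.
\end{lemma}

\begin{proof}
Since $x-y\ge0$ and $D\ge I$, the formulas in \eqref{eq:grad} give
\[
x_i-y_i\ \le\ \bigl(D^\top(x-y)\bigr)_i\ =\ \partial_{x_i}f+\partial_{y_i}f .
\]
If $x_i-y_i>2\alpha$, then one of the two derivatives exceeds $\alpha$, which contradicts \eqref{eq:in}. Hence $\|x-y\|_\infty\le2\alpha$. We now check the two rules of the game, using $F_i(x)=x_i+16(Ax)_i-8$.

\minipara{First rule} If $(Ax)_i>5/8$, then $\partial_{y_i}f=-F_i(x)<-2$. By \eqref{eq:down} we have $y_i\le\alpha$, so $x_i\le3\alpha<1/8$.

\minipara{Second rule} If $(Ax)_i<3/8$, then $F_i(x)<-1$, so $\partial_{x_i}f<-1+33\cdot2\alpha<-\alpha$. By \eqref{eq:up} we have $x_i\ge1-\alpha>7/8$.
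\end{proof}

By Proposition~\ref{prop:thr} and Lemma~\ref{lem:main}, \GDAinf is \PPAD-hard. So is \GDAFP, because $\|\cdot\|_\infty\le\|\cdot\|$. This proves part (i) of Theorem~\ref{th:main}.

\subsection{From Local Equilibria to Fixed Points}\label{sec:local}

The last step is the standard observation that local optimality implies approximate stationarity (compare \cite[Theorem 5.1]{DSZ21}). Let $\delta\le10^{-4}$, so that $\epsilon=\alpha\delta/2$. Since $L\delta<\alpha$, we have $L\delta^2/2<\epsilon$, and the instance is in the local regime.

Suppose that $(x,y)\in K$ violates one of \eqref{eq:up}--\eqref{eq:in}. Then some player has a coordinate direction in which their payoff improves at rate more than $\alpha$, and in which they have room more than $\alpha\ge\delta$. A move of length $\delta$ in this direction is feasible, and by \eqref{eq:taylor} it gains more than
\[
\alpha\delta-\tfrac L2\delta^2\ >\ 2\epsilon-\epsilon\ =\ \epsilon .
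\]
Hence every solution of \MM satisfies \eqref{eq:up}--\eqref{eq:in}, and Lemma~\ref{lem:main} applies. This proves part (ii) for $\delta\le10^{-4}$.\qed

\appendix

\section{Existence of Solutions}

Solutions are known to exist for all instances in the local regime \cite{DSZ21}. For our instances, a direct argument gives more.

\begin{proposition}\label{prop:exist}
The instance of Section~\ref{sec:construction} has a point $(z,z)\in K$ that is fixed by $\FGDA$ and satisfies
\[
f(z,y')\ \le\ f(z,z)=0\ \le\ f(x',z)\qquad\text{for all }x'\in K_1(z)\text{ and }y'\in K_2(z).
\]
\end{proposition}

\begin{proof}
By Brouwer's theorem there is a point $z$ with $z=\Pi_{[0,1]^d}(z-F(z))$. Equivalently, $F(z)^\top(z'-z)\ge0$ for all $z'\in[0,1]^d$. At $(z,z)$, each component of $\FGDA$ projects $z-F(z)$ onto a subset of the cube that contains $z$, and therefore returns $z$. Moreover, $f(z,y')=(z-y')^\top F(z)\le0$, and
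\[
f(x',z)=(x'-z)^\top F(z)+(x'-z)^\top D(x'-z)\ge0,
\]
where the last term is nonnegative because $x'\ge z$ and $D\ge0$.
\end{proof}

\section{Proof of Theorem~\ref{th:main}(ii) for Larger Radii}\label{app:large}

Fix any rational $\delta>0$ and let $m=\lceil10^4\delta\rceil$, so that $\delta/m\le10^{-4}$ and $\epsilon=m\alpha\delta/2$. Apply the construction of Section~\ref{sec:construction} to the disjoint union of $2m^2$ copies of the given threshold game. The degrees are unchanged, so the bounds on $L$, $G_\infty$, and $G$ still hold, with $d$ now denoting the total number of vertices. Since $L\delta<m\alpha$, we again have $L\delta^2/2<\epsilon$.

Let $(x,y)$ solve \MM, and suppose that each copy contains an index that violates one of \eqref{eq:up}--\eqref{eq:in}. Then one of the two players has, in each of $m^2$ distinct copies, a coordinate direction with rate of improvement and room both larger than $\alpha$. Let this player move each of these $m^2$ coordinates by $\delta/m$. The move has length $\delta$, and it is feasible because the slices are boxes. By \eqref{eq:taylor}, it gains more than $m\alpha\delta-L\delta^2/2>\epsilon$, a contradiction.

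So some copy satisfies \eqref{eq:up}--\eqref{eq:in} at all of its indices, and we can find it by checking these conditions. Since $f$ is the sum of the objectives of the copies, Lemma~\ref{lem:main} applies to that copy and gives a solution of the original game.\qed

\end{document}
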